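\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Sharp Spectral Budgets for Concatenated Matrices\\ with Independent Block Errors of Arbitrary Rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Errors of spectral norm $\eps$ in the $k$ blocks of a concatenated matrix can move its singular values by $\eps\sqrt k$. How much of this movement is unpredictable when the errors are independent? We prove that the optimal tolerance for the leading $r$ singular values, around a deterministic reference and with failure probability $\delta$, has order exactly $\eps\sqrt{\min\{k,\log(r/\delta)\}}$. No assumption is made on dimensions, ranks or spectral gaps. We also construct errors for which the $i$th singular value alone fluctuates by order $\eps\min\{k,\log i\}^{1/4}$. Hence no concentration inequality for blocks can be free of both $i$ and $k$. As an application, the number of blocks that can be merged under tolerance $\tau$ jumps from order $(\tau/\eps)^2$ to infinity at a threshold of order $\eps\sqrt{\log(r/\delta)}$.
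\end{abstract}

\section{Introduction}

A \emph{concatenated matrix} is obtained by placing blocks $A_j\in\mathbb R^{m\times n}$ side by side:
\[
M=[A_1,\dots,A_k]\in\mathbb R^{m\times kn}.
\]
Its singular value decomposition supplies one basis for all the blocks. Shamrai \cite{S25} bounded the change in the singular values when each $A_j$ is replaced by $A_j+E_j$. From this bound he derived a limit on the number of blocks that can be merged within a \emph{spectral budget}, that is, with error at most $\tau$ in each of the leading $r$ singular values. Related clustering rules appear in \cite{S26}.

For arbitrary errors with $\|E_j\|_2\le\eps$, Weyl's inequality gives the bound $\eps\sqrt k$. This order persists for independent centered errors. For example, $A_j=(\eps,0)$ and $E_j=(0,\pm\eps)$ raise $\sigma_1$ by $(\sqrt2-1)\eps\sqrt k$. That shift, however, is the same in every sample, so it can be absorbed into the reference spectrum. We study the error that no choice of reference removes.

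\paragraph{Problem statement.}
Let $M$ be fixed and let
\begin{equation}\label{model}
\tM=[A_1+E_1,\dots,A_k+E_k],\qquad E_1,\dots,E_k\text{ independent},\quad\|E_j\|_2\le\eps .
\end{equation}
The errors may have any rank, and the entries within a block may be dependent. \emph{What is the smallest tolerance within which the leading $r$ singular values of $\tM$ can be prescribed in advance?}

Talagrand's inequality \cite{T95} settles the case $r=1$, because $\sigma_1$ is convex. The other singular values are not convex. For matrices with independent bounded \emph{entries}, Alon, Krivelevich and Vu \cite{AKV} bounded the fluctuations of the $i$th eigenvalue by $O(i)$ and conjectured that the index is irrelevant. Meckes \cite{Me} obtained $O(\sqrt i)$, also for singular values. Applied to \eqref{model}, these arguments lose a power of $i$. Gittens and Tropp \cite{GT} treat all eigenvalues of sums of independent matrices, but their bounds for $\tM\tM^T$ involve the ambient dimension and the size of the blocks $A_j$. Our subject is blocks of unrestricted rank, for which the analogue of the conjecture in \cite{AKV} turns out to be false.

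\paragraph{Notation.}
We use $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in nonincreasing order. For symmetric $X$, the spectral projection for an interval $J$ is $\one_J(X)$, and $N_X(t)$ is the number of eigenvalues larger than $t$. The smallest median of $\sigma_i(\tM)$ is $\bar\sigma_i$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

\medskip
The paper establishes three results.
\begin{itemize}
\item \textbf{A tail bound for every singular value.} Theorem~\ref{upper} states that
\[
\P\bigl(|\sigma_i(\tM)-\bar\sigma_i|\ge t\bigr)\le 2i\,e^{-ct^2/\eps^2}.
\]
The deviation is thus $O(\eps\sqrt{\log 2i})$, whatever $k,m,n$ and $M$ are.

\item \textbf{A singular value that does not concentrate.} Theorem~\ref{lower} constructs errors with $\Var\sigma_i(\tM)\ge c\eps^2\sqrt{\min\{k,\log i\}}$. The dependence on $k$ is optimal. The same example shows that the tail bound needs a prefactor that is polynomial in $i$.

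\item \textbf{The optimal spectral budget.} Theorem~\ref{budget} gives matching upper and lower bounds of order $\eps\sqrt{\min\{k,\log(r/\delta)\}}$. Corollary~\ref{length} converts them into the maximal concatenation length.
\end{itemize}

\section{Preliminaries}

We need two classical inequalities.

\begin{theorem}[\cite{W}]\label{weyl}
Symmetric matrices $X,Y$ of equal size satisfy $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_2$ for all $i$.
\end{theorem}

\begin{theorem}[\cite{T95}]\label{tal}
Let $f$ be a function on a finite product probability space. Suppose that
\[
f(x)-f(y)\le\sum_{j:\,x_j\ne y_j}\beta_j(x)\quad\text{and}\quad\sum_j\beta_j(x)^2\le v
\]
for all $x,y$, with $\beta_j\ge0$. Then $\P(|f-\operatorname{med}f|\ge t)\le4e^{-t^2/(4v)}$.
\end{theorem}

We also use the Efron--Stein inequality $\Var f\le\sum_j\E(f^{(j)}-f)_+^2$, where $f^{(j)}$ is obtained by resampling the $j$th variable \cite{BLM}. A sum $S_q$ of $q$ independent uniform signs satisfies, for some $C_1\ge1$,
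\begin{equation}\label{binom}
\P(S_q\ge\sqrt q/2)\ge\tfrac3{32},\qquad
\P(S_q\ge z\sqrt q)\ge e^{-C_1(1+z^2)}\quad(0\le z\le\sqrt q).
\end{equation}
These standard bounds follow from the Paley--Zygmund inequality and Stirling's formula, respectively.

Until the end of Section~\ref{sec:est}, assume that $\eps=1/2$ and that each $E_j$ takes finitely many values. Then $x=(E_1,\dots,E_k)$ ranges over a finite product space $\Omega$ with Hamming distance $d$. Put
\[
X(x)=\begin{bmatrix}0&\tM\\ \tM^T&0\end{bmatrix}.
\]
For $i\le\min(m,kn)$, this matrix has size at least $2i$, and $\lambda_i(X)=\sigma_i(\tM)$. Since $\|[D_1,\dots,D_k]\|_2^2\le\sum_j\|D_j\|_2^2$, we have
\begin{equation}\label{ham}
\|X(x)-X(y)\|_2\le\sqrt{d(x,y)}.
\end{equation}

Given an orthogonal projection $\Pi$, call a symmetric matrix $\Delta$ a \emph{$\Pi$-perturbation} if $\|\Delta\|_2\le1$ and $(I-\Pi)\Delta(I-\Pi)=0$. In that case
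\begin{equation}\label{split}
\Delta=\Pi\Delta+(I-\Pi)\Delta\Pi .
\end{equation}
Let $\Pi_j$ project onto the coordinates that index the columns of block $j$. Then $\sum_j\Pi_j\preceq I$, and a change of $x_j$ changes $X$ by a $\Pi_j$-perturbation.

The next definition allows weights at both endpoints, as in Marton's coupling method \cite{Ma}.

\begin{definition}[Slope]
A function $f$ on $\Omega$ has \emph{slope at most} $g:\Omega\to[0,\infty)$ if there are functions $\alpha_j\ge0$ with $\sum_j\alpha_j^2\le g^2$ such that
\[
|f(x)-f(y)|\le\alpha_j(x)+\alpha_j(y)
\]
whenever $x$ and $y$ differ only in coordinate $j$.
\end{definition}

As in \cite{Me}, differences of Ky Fan sums inherit concentration from convexity. We apply this to a long average of eigenvalues, which will serve as a cutoff.

\begin{proposition}\label{cut}
The function $\theta=\frac1i\sum_{l=i+1}^{2i}\lambda_l(X)$ satisfies $\lambda_{2i}(X)\le\theta\le\lambda_i(X)$. It changes by at most $1$ when one coordinate changes, and it has slope at most $6$. Moreover, there is a number $\theta_0$ with
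\[
\P(|\theta-\theta_0|\ge3t)\le8e^{-t^2/16}\qquad(t>0).
\]
\end{proposition}

\begin{proof}
The first claim is immediate, and the second follows from Theorem~\ref{weyl}. Let $f_q=\frac1q\sum_{l\le q}\lambda_l(X)$, and let $P$ project onto $q$ leading eigenvectors of $X(x)$. Ky Fan's maximum principle and \eqref{split} give
\[
f_q(x)-f_q(y)\le\frac1q\tr P\bigl(X(x)-X(y)\bigr)\le\sum_{j:\,x_j\ne y_j}\frac{2\|\Pi_jP\|_F}{\sqrt q}.
\]
The squares of these weights sum to at most $4$. Hence $f_q$ has slope at most $2$, and Theorem~\ref{tal} applies with $v=4$. It remains to write $\theta=2f_{2i}-f_i$.
\end{proof}

\section{The Crossing Estimates}\label{sec:est}

In this section we bound the number of eigenvalues that one block can move across a level. Interlacing bounds this number by the rank of the perturbation, which is of no use for wide blocks. We charge the crossings to eigenvectors instead. It will be essential that we can choose on which side of the level to charge them.

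\begin{lemma}\label{cross}
Let $Y-X=\Delta$ be a $\Pi$-perturbation, with $X$ symmetric. Let $s\in\mathbb R$, $L>0$ and $\gamma=64/L$. Put $P_0=\one_{[s-\gamma,s]}(X)$ and $Q_0=\one_{(s,s+\gamma]}(Y)$. For either choice $Q=\one_{(s,s+L]}(Y)$ or $Q=\one_{[s-L,s]}(X)$,
\[
N_Y(s)-N_X(s)\le L\|\Pi Q\|_*+4\|P_0Q_0\|_F^2 .
\]
\end{lemma}

\begin{proof}
We may take $s=0$. The ranges of $\one_{(-\infty,0]}(X)$ and $\one_{(0,\infty)}(Y)$ intersect in a space of dimension at least $N_Y(0)-N_X(0)$. At most $L\|\Pi Q\|_*$ singular values of $\Pi Q$ exceed $1/L$. The intersection therefore contains a subspace $W$ with
\[
\dim W\ge N_Y(0)-N_X(0)-L\|\Pi Q\|_*
\]
on which $\|\Pi Qw\|_2\le\|w\|_2/L$.

Take a unit vector $w\in W$, and set $v=Qw$, $z=w-v$ and
\[
\eta=w^T|X|w+w^T|Y|w=w^T\Delta w .
\]
For either choice of $Q$ we have $L\|z\|_2^2\le\eta$. By \eqref{split}, $v^T\Delta v\le2\|\Pi v\|_2\le2/L$. Thus
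\[
\eta=v^T\Delta v+z^T\Delta(v+w)\le\frac2L+2\sqrt{\frac\eta L}\le\frac4L+\frac\eta2,
\]
so $\eta\le8/L$. It follows that
\[
\|w-P_0w\|_2^2+\|w-Q_0w\|_2^2\le\eta/\gamma\le1/8 .
\]
Hence $\|w-P_0Q_0w\|_2\le1/2$, and $\|P_0Q_0w\|_2\ge1/2$. Summing the squares over an orthonormal basis of $W$ gives $\dim W\le4\|P_0Q_0\|_F^2$.
\end{proof}

We now average over the level with a Gaussian weight. At distance $L$ from its center, this weight varies on the scale $1/L$, which is exactly the resolution of Lemma~\ref{cross}. For $T\ge64$, define
\[
F_t(X)=\frac1{c_T}\int_{-T}^Te^{-s^2}N_X(t+s)\,ds,\qquad c_T=\int_{-T}^Te^{-s^2}ds\in[1,2],
\]
and
\[
\omega(s)=e^{-s^2}\one_{\{|s|\le T+1\}},\qquad Z_t(X)=\tr\omega(X-tI).
\]
The function $F_t$ is Lipschitz in $t$. Except at finitely many $t$, we have $-c_T\partial_tF_t=\sum_{|\lambda_l-t|<T}e^{-(\lambda_l-t)^2}$, and therefore
\begin{equation}\label{deriv}
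Z_t(X)\le-2\,\partial_tF_t(X)+e^{-T^2}N_X(t-T-2).
\end{equation}

\begin{lemma}\label{smooth}
The function $x\mapsto F_t(X(x))$ has slope at most $CZ_t(X(x))$, uniformly in $t$ and $T\ge64$.
\end{lemma}

\begin{proof}
We may take $t=0$. Let $Y-X=\Delta$ be a $\Pi$-perturbation, and write $Z_X=\tr\omega(X)$ and $w_X=\tr\Pi\omega(X)$. We claim that
\begin{equation}\label{two}
F_0(Y)-F_0(X)\le C\bigl(\sqrt{w_XZ_X}+\sqrt{w_YZ_Y}\bigr).
\end{equation}
Since $X$ and $Y$ can be exchanged and $\sum_j\tr\Pi_j\omega(X)\le Z_X$, the claim proves the lemma.

Apply Lemma~\ref{cross} at each $s\in[-T,T]$ with $L=1+|s|$. Choose the side that faces the origin: $Q=\one_{(s,1]}(Y)$ for $s\le0$, and $Q=\one_{[-1,s]}(X)$ for $s>0$. We integrate the two resulting terms separately.

\paragraph{The first term.}
Let $R_s$ be the spectral projection of $Y$ for $\{|\lambda|\le\max(1,|s|)\}$. For $s\le0$,
\[
\|\Pi Q\|_*=\|\Pi R_sQ\|_*\le\sqrt{\tr(\Pi R_s)\tr R_s}.
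\]
For $\lambda\ge1$ we have $\int_\lambda^\infty(1+s)e^{-s^2}ds\le e^{-\lambda^2}$. Checking each eigenvalue of $Y$ then gives
\[
\int_{-T}^0(1+|s|)e^{-s^2}R_s\,ds\preceq C\omega(Y).
\]
By the Cauchy--Schwarz inequality, the levels $s\le0$ contribute at most $C\sqrt{w_YZ_Y}$. In the same way, the levels $s>0$ contribute at most $C\sqrt{w_XZ_X}$.

\paragraph{The second term.}
Let $(\lambda_l,\psi_l)$ and $(\mu_h,\varphi_h)$ be orthonormal eigensystems of $X$ and $Y$. The pair $(l,h)$ contributes $(\psi_l^T\varphi_h)^2$ to $\|P_0Q_0\|_F^2$ only if $\lambda_l\le s<\mu_h$ and both eigenvalues are within $64/(1+|s|)$ of $s$. In that case both lie in $[-T-1,T+1]$, and their squares are at most $s^2+C$. Therefore
\[
e^{-s^2}\le C\kappa_{lh},\qquad\text{where }\kappa_{lh}=\min\{\omega(\lambda_l),\omega(\mu_h)\}.
\]
We use the identity $(\mu_h-\lambda_l)\psi_l^T\varphi_h=\psi_l^T\Delta\varphi_h$, which underlies the Davis--Kahan theorem \cite{DK}. It bounds the integrated second term by
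\begin{equation}\label{pairs}
C\sum_{l,h}\kappa_{lh}|\mu_h-\lambda_l|(\psi_l^T\varphi_h)^2
=C\sum_{l,h}\kappa_{lh}\,|\psi_l^T\Delta\varphi_h|\,|\psi_l^T\varphi_h| .
\end{equation}
Parseval's identity gives $\sum_{l,h}\kappa_{lh}(\psi_l^T\varphi_h)^2\le\min\{Z_X,Z_Y\}$. Together with \eqref{split}, it also gives
\[
\sum_{l,h}\kappa_{lh}(\psi_l^T\Delta\varphi_h)^2
\le2\sum_l\omega(\lambda_l)\|\Delta\Pi\psi_l\|_2^2+2\sum_h\omega(\mu_h)\|\Delta\Pi\varphi_h\|_2^2
\le2(w_X+w_Y).
\]
The Cauchy--Schwarz inequality in \eqref{pairs} completes the proof of \eqref{two}.
\end{proof}

The last lemma connects a measure concentrated near an event to the product measure. It uses the standard noise operator. The argument is a discrete relative of reverse logarithmic Sobolev inequalities \cite{BGL} and of the derivative formula in \cite{IVV}. Write $\E_j$ for averaging over $x_j$.

\begin{lemma}\label{flow}
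For a nonempty set $\mathcal A\subset\Omega$ and $u>0$, put
\[
h_0(x)=e^{-\min\{d(x,\mathcal A),u\}},\qquad h_p=\prod_{j=1}^k\bigl((1-p)I+p\E_j\bigr)h_0 .
\]
If $f$ has slope at most $g$, then for $0<p<1$,
\[
\Bigl|\frac{d}{dp}\E[h_pf]\Bigr|\le\rho(p)\,\E[h_pg],\qquad\rho(p)=\sqrt{\frac{2eu}{p(1-p)}} .
\]
Moreover, $h_p\le1$, $h_1=\E h_0$ and $\int_0^1\rho\le8\sqrt u$.
\end{lemma}

\begin{proof}
The final assertions are immediate, since $\int_0^1\rho=\pi\sqrt{2eu}$. Let $h^{j}$ be defined like $h_p$, with the $j$th factor omitted. Then $\partial_ph_p=\sum_j\phi_j$, where $\phi_j=\E_jh^j-h^j$ satisfies $\E_j\phi_j=0$.

Fix $x$. Let $\nu$ be the law of a subset $S\subset\{1,\dots,k\}$ that contains each element independently with probability $p$. Let $\nu'$ be the probability measure with density
\[
S\mapsto\Bigl(\prod_{j\in S}\E_j\Bigr)h_0(x)\Big/h_p(x)
\]
with respect to $\nu$. This density is at most $e^u$. The marginals $p_j=\nu'(j\in S)$ satisfy
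\[
p_j=\frac{p\,\E_jh^j}{h_p},\qquad 1-p_j=\frac{(1-p)h^j}{h_p},\qquad p_j-p=\frac{p(1-p)\phi_j}{h_p}.
\]
A change of $x_j$ changes $h^j$ by a factor of at most $e$. Hence $p_j\le ep$ and $1-p_j\le e(1-p)$. For $q$ between $p$ and $p_j$, the binary relative entropy $\mathrm{kl}(q\|p)$ therefore has second derivative
\[
\frac1{q(1-q)}\ge\frac1{ep(1-p)}.
\]
Relative entropy with respect to a product measure is superadditive, so
\[
\sum_j\frac{(p_j-p)^2}{2ep(1-p)}\le\sum_j\mathrm{kl}(p_j\|p)\le\mathrm{KL}(\nu'\|\nu)\le u .
\]
This says that $\sum_j\phi_j^2\le\rho(p)^2h_p^2$ at every point.

Let $\alpha_j$ be the weights for $f$. As $x_j$ varies, the intervals $[f-\alpha_j,f+\alpha_j]$ intersect pairwise, so they have a common point $c_j$ that does not depend on $x_j$. Since $\E[\phi_jc_j]=0$,
\[
\bigl|\E[f\,\partial_ph_p]\bigr|=\Bigl|\sum_j\E[\phi_j(f-c_j)]\Bigr|\le\E\sum_j|\phi_j|\alpha_j\le\rho(p)\E[h_pg].\qedhere
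\]
\end{proof}

By Lemma~\ref{smooth} and \eqref{deriv}, the slope of the smoothed count is essentially its derivative in the level. Lemma~\ref{flow} therefore lets us offset a change of measure by moving the level.

\section{Main Results}

\begin{theorem}[Singular Values under Independent Block Errors]\label{upper}
In the model \eqref{model}, let $i\le\min(m,kn)$ and $0<\delta\le1/2$. If $\P(\sigma_i(\tM)\le a)\ge\delta$ and $\P(\sigma_i(\tM)\ge b)\ge\delta$, then
\begin{equation}\label{twoset}
b-a\le C\eps\sqrt{\log(i/\delta)} .
\end{equation}
Consequently, for all $t>0$,
\begin{equation}\label{tail}
\P\bigl(|\sigma_i(\tM)-\bar\sigma_i|\ge t\bigr)\le2i\,e^{-ct^2/\eps^2}.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{tail} follows from \eqref{twoset} by taking $a$ or $b$ to be the median and $\delta$ to be the corresponding tail probability. To prove \eqref{twoset}, rescale so that $\eps=1/2$. Rounding the errors to finer and finer finite nets of the ball approximates $\sigma_i$ uniformly, so we may assume that $\Omega$ is finite. Set
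\[
\mathcal A=\{\lambda_i(X)\le a\},\quad\mathcal B=\{\lambda_i(X)\ge b\},\quad u=u_0+\log(i/\delta),\quad T=64\sqrt u,
\]
where the absolute constant $u_0\ge3$ will be chosen at the end.

\paragraph{Removing the dimension.}
By Proposition~\ref{cut}, $\P(|\theta-\theta_0|\ge24\sqrt u)\le8e^{-4u}<\delta$. Since $\theta\le a$ on $\mathcal A$, we get $\theta_0\le a+24\sqrt u$. With $a_1=a+48\sqrt u$, the event $\mathcal D=\{\theta\ge a_1\}$ thus has probability at most $8e^{-4u}$. Define
\[
\chi=\min\{1,(a_1+2-\theta)_+\},\qquad G_t=\chi F_t(X)\quad\text{for }t\ge t_0:=a_1+T+5 .
\]
At any point with $\theta\le a_1+3$ we have $F_t\le N_X(t-T-2)\le2i$. In particular, $0\le G_t\le2i$ everywhere.

Let $x,y$ differ in one coordinate. Unless $\chi(x)=\chi(y)=0$, both points have $\theta\le a_1+3$. Hence
\[
|G_t(x)-G_t(y)|\le\min\{\chi(x),\chi(y)\}\,|F_t(X(x))-F_t(X(y))|+2i\,|\chi(x)-\chi(y)| .
\]
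The last difference vanishes unless both points lie in $\mathcal D$. By Lemma~\ref{smooth} and Proposition~\ref{cut}, $G_t$ has slope at most $C\chi Z_t+12i\one_{\mathcal D}$. By \eqref{deriv}, for all but finitely many $t\ge t_0$ this is at most
\begin{equation}\label{slopeG}
C_0\bigl(-\partial_tG_t+ie^{-T^2}+i\one_{\mathcal D}\bigr),
\end{equation}
where $C_0$ does not depend on $u_0$.

\paragraph{Moving the level.}
Take $h_p$ from Lemma~\ref{flow} for the set $\mathcal A$, and put
\[
H_{\mathcal A}(p,t)=\E[h_pG_t]/\E h_0 .
\]
Define $H_{\mathcal B}$ in the same way from $\mathcal B$. Both equal $\E G_t$ at $p=1$. Since $h_p\le1$ and $\E h_0\ge\delta$, Lemma~\ref{flow} and \eqref{slopeG} show that both satisfy
\[
|\partial_pH|\le C_0\rho(p)\,(-\partial_tH+\zeta),\qquad\zeta=9ie^{-4u}/\delta\le9e^{-3u}.
\]
Let $R(p)=C_0\int_0^p\rho$ and $R=R(1)\le8C_0\sqrt u$. Then, for almost every $p$,
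\[
\frac d{dp}H_{\mathcal A}\bigl(p,t_0+R(p)\bigr)\le C_0\rho(p)\zeta,\qquad
\frac d{dp}H_{\mathcal B}\bigl(p,t_0+2R-R(p)\bigr)\ge-C_0\rho(p)\zeta .
\]
The two functions being differentiated are absolutely continuous and agree at $p=1$. Integration gives
\begin{equation}\label{compare}
H_{\mathcal B}(0,t_0+2R)\le H_{\mathcal A}(0,t_0)+2R\zeta .
\end{equation}

\paragraph{Comparing the counts.}
If $d(x,\mathcal A)<u$, then \eqref{ham} gives $\lambda_i(X(x))\le a+\sqrt u\le t_0-T$, so $G_{t_0}(x)\le i-1$. At all other points $h_0=e^{-u}$. Therefore
\[
H_{\mathcal A}(0,t_0)\le i-1+2ie^{-u}/\delta=i-1+2e^{-u_0}.
\]
Suppose that $b>t_0+2R+T+\sqrt u$. If $d(x,\mathcal B)<u$ and $x\notin\mathcal D$, then $\lambda_i(X(x))>t_0+2R+T$ and $\chi(x)=1$, so $G_{t_0+2R}(x)\ge i$. Therefore
\[
H_{\mathcal B}(0,t_0+2R)\ge i\Bigl(1-\frac{e^{-u}+8e^{-4u}}\delta\Bigr)\ge i-9e^{-u_0}.
\]
Now \eqref{compare} gives $1\le11e^{-u_0}+144C_0\sqrt u\,e^{-3u}$. Since $u\ge u_0$, this is false when $u_0$ is large enough. We conclude that
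\[
b\le t_0+2R+T+\sqrt u\le a+C\sqrt u .
\]
As $\log(i/\delta)\ge\log2$, this proves \eqref{twoset}.
\end{proof}

Since $M$ is arbitrary, the theorem also covers sums of independent matrices. It yields an analogue of the matrix Hoeffding inequality \cite{Tr} for every eigenvalue, centered at the median, with the index in place of the dimension.

\begin{corollary}[Independent Sums]
Let $B,W_1,\dots,W_k$ be fixed symmetric matrices with $\|\sum_jW_j^2\|_2<\eps^2$. Let $Y_j$ be independent symmetric matrices with $Y_j^2\preceq W_j^2$. Then $\lambda_i(B+\sum_jY_j)$ satisfies \eqref{twoset}, and it satisfies \eqref{tail} around its own median.
\end{corollary}

\begin{proof}
Rescale so that $\eps=1$. The matrix $E_j=Y_jW_j^+$, formed with the pseudoinverse, satisfies $\|E_j\|_2\le1$ and $E_jW_j=Y_j$. For large $\Lambda$, take $A_j=\Lambda W_j$ and append the error-free block $(\Lambda^2(I-\sum_jW_j^2)+2\Lambda B)^{1/2}$. Then
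\[
\tM\tM^T=\Lambda^2I+2\Lambda\Bigl(B+\sum_jY_j\Bigr)+\sum_jE_jE_j^T .
\]
Thus $\sigma_i(\tM)-\Lambda\to\lambda_i(B+\sum_jY_j)$ uniformly as $\Lambda\to\infty$, and \eqref{twoset} passes to the limit.
\end{proof}

We next show that the index cannot be removed. The Euclidean distance to half of the discrete cube is the classical example of a Lipschitz function without dimension-free concentration \cite{T88}. The following construction realizes this function as a singular value.

\begin{theorem}[Failure of Index-Free Concentration]\label{lower}
Let $i\ge2$, $k\ge1$ and $q=\min\{k,\lfloor\log_2i\rfloor\}$. There is an instance of \eqref{model} with $M=0$, $m=n=i$ and centered diagonal errors for which $\bar\sigma_i=0$,
\[
\Var\sigma_i(\tM)\ge\frac{\eps^2\sqrt q}{100},\qquad
\P\bigl(\sigma_i(\tM)\ge\eps t\bigr)\ge e^{-C_1(1+4t^4/q)}\quad(0\le t\le\sqrt{q/2}).
\]
In particular, fix $0<c\le1$. If \eqref{tail} holds for all instances with some $K(i)$ in place of $2i$, then $K(i)$ grows at least as a positive power of $i$.
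\end{theorem}

\begin{proof}
List all subsets of $\{1,\dots,q\}$ of size $\lfloor q/2\rfloor$ as $U_1,\dots,U_i$, with repetitions allowed. This is possible because $2^q\le i$. Let $J$ be a uniformly random subset of $\{1,\dots,q\}$, and let $\xi_j$ be independent uniform signs, independent of $J$. Put
\[
E_j=\eps\,\xi_j\one_{\{j\in J\}}\operatorname{diag}\bigl(\one_{\{j\notin U_1\}},\dots,\one_{\{j\notin U_i\}}\bigr).
\]
These errors are independent and centered, and their norms are at most $\eps$. The matrix $\tM\tM^T$ is diagonal with entries $\eps^2|J\setminus U_l|$. Hence
\[
\sigma_i(\tM)^2=\eps^2\min_l|J\setminus U_l|=\eps^2\bigl(|J|-\lfloor q/2\rfloor\bigr)_+ .
\]
This vanishes with probability at least $1/2$. It is also at least $\eps^2S_q/2$, where $S_q=2|J|-q$. The tail estimate now follows from \eqref{binom}, which also gives $\P(\sigma_i\ge\eps q^{1/4}/2)\ge3/32$. Therefore
\[
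\Var\sigma_i\ge\frac12\cdot\frac3{32}\cdot\frac{\eps^2\sqrt q}4\ge\frac{\eps^2\sqrt q}{100}.
\]
For the last assertion, take $k\ge\log_2i$ and $t^2=cq/(8C_1)$. Comparing the two tail bounds gives $K(i)\ge\exp\bigl(-C_1+c^2q/(16C_1)\bigr)$.
\end{proof}

The example is extremal in two senses.

\begin{proposition}[Optimality of the Construction]\label{opt}
In the model \eqref{model}:
\begin{itemize}
\item Every singular value satisfies $\Var\sigma_i(\tM)\le8\eps^2\sqrt k$.
\item If $M=0$ and $m\le kn$, then $\Var\sigma_m(\tM)\le5\eps^2\sqrt{\log(m+1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\eps=1$ and, by approximation, assume that $\Omega$ is finite. Let $D$ be the Hamming distance to $\{\sigma_i\le\bar\sigma_i\}$. The rescaled form of \eqref{ham} gives $(\sigma_i-\bar\sigma_i)_+^2\le4D$. By the Efron--Stein inequality, $\Var D\le k/2$. Since $\P(D=0)\ge1/2$, it follows that $\E D\le\sqrt k$. The same argument bounds the lower deviation, which proves the first claim.

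For the second claim, let $B_j=E_jE_j^T$ and $\Gamma=\sum_jB_j$. Let $\lambda$ be the least eigenvalue of $\Gamma$, with unit eigenvector $v$. For independent $0\preceq B_j\preceq I$, the matrix Chernoff estimate \cite[Lemmas 3.4 and 5.8]{Tr} gives
\[
\E\tr\exp\bigl(\tfrac12\E\Gamma-\Gamma\bigr)\le m .
\]
By Jensen's inequality, $\eta=\lambda_1(\frac12\E\Gamma-\Gamma)_+$ has mean at most $\ell=\log(m+1)$. Also $v^T(\E\Gamma)v\le2\lambda+2\eta$.

Set $f=(\lambda+\sqrt\ell)^{1/2}$. Replacing $B_j$ by an independent copy $B_j'$ increases $f$ by at most $v^TB_j'v/(2f)$, and $0\le v^TB_j'v\le1$. The Efron--Stein inequality yields
\[
\Var f\le\E\frac{v^T(\E\Gamma)v}{4f^2}\le\frac{1+\sqrt\ell}2 .
\]
Since $|f-\sigma_m|\le\ell^{1/4}$, we obtain $\Var\sigma_m\le1+3\sqrt\ell\le5\sqrt\ell$.
\end{proof}

We return to the spectral budget of \cite{S25}, now with the best deterministic reference.

\begin{definition}[Optimal tolerance]
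Let $\tau_*(k,r,\delta)$ be the infimum of the numbers $\tau$ with the following property. For every instance of \eqref{model} with $\min(m,kn)\ge r$, there are deterministic $s_1,\dots,s_r$ such that
\[
\P\bigl(|\sigma_i(\tM)-s_i|\le\tau\text{ for all }i\le r\bigr)\ge1-\delta .
\]
\end{definition}

\begin{theorem}[Sharp Spectral Budget]\label{budget}
For all $k,r\ge1$ and $0<\delta\le1/20$,
\[
c\,\eps\sqrt{\min\{k,\log(r/\delta)\}}\le\tau_*(k,r,\delta)\le C\eps\sqrt{\min\{k,\log(r/\delta)\}} .
\]
The lower bound holds already for $M=[A_0,\dots,A_0]$ with identically distributed centered errors.
\end{theorem}

\begin{proof}
With $s_i=\sigma_i(M)$, Weyl's inequality gives $\tau_*\le\eps\sqrt k$. With $s_i=\bar\sigma_i$, summing \eqref{tail} bounds the failure probability by $2r^2e^{-c\tau^2/\eps^2}$. These two estimates prove the upper bound.

For the lower bound, take $\eps=1$, $a_l=3(r-l+1)$ and
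\[
A_0=\operatorname{diag}(a_1,\dots,a_r),\qquad E_j=\operatorname{diag}(\xi_{1j},\dots,\xi_{rj}),
\]
where the $\xi_{lj}$ are independent uniform signs. The rows of $\tM$ are orthogonal, and their norms lie in the disjoint intervals $\sqrt k\,[a_l-1,a_l+1]$. Hence the singular values
\[
\sigma_l(\tM)=\sqrt{k(a_l^2+1)+2a_lV_l},\qquad V_l=\sum_j\xi_{lj},
\]
are independent. On $[-k,k]$, the derivative of this expression in $V_l$ is at least $3/(4\sqrt k)$.

Let $0<z\le\sqrt k$ and $\tau<3z/4$. Whatever $s_l$ is, we have $|\sigma_l-s_l|>\tau$ throughout one of the events $\{V_l\ge z\sqrt k\}$ and $\{V_l\le-z\sqrt k\}$. The budget thus holds with probability at most $(1-\pi_z)^r$, where $\pi_z=\P(S_k\ge z\sqrt k)$.

Put $\ell=\log(r/(2\delta))\ge\frac12\log(r/\delta)$. If $\ell\ge2C_1$, choose $z^2=\min\{k,\ell/(2C_1)\}$. Then \eqref{binom} gives $\pi_z\ge2\delta/r$, so $(1-\pi_z)^r\le e^{-2\delta}<1-\delta$. If $\ell<2C_1$, choose $z=1/2$, for which $\pi_z\ge3/32>\delta$. In both cases $\tau_*\ge3z/4$, which is the required bound.
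\end{proof}

The medians need not be known in order to use the upper bound. The singular values of one independent copy of $\tM$ serve as a reference, at the price of doubling $\tau$ and $\delta$.

\begin{corollary}[Threshold for the Concatenation Length]\label{length}
Let $0<\delta\le1/20$, and let $k_{\max}$ be the supremum of the $k$ with $\tau_*(k,r,\delta)\le\tau$, or $0$ if there is none. With the constants of Theorem~\ref{budget}:
\begin{itemize}
\item If $\tau<c\,\eps\sqrt{\log(r/\delta)}$, then $\lfloor(\tau/\eps)^2\rfloor\le k_{\max}\le c^{-2}(\tau/\eps)^2$.
\item If $\tau\ge C\eps\sqrt{\log(r/\delta)}$, then every $k$ is admissible.
\end{itemize}
\end{corollary}

\begin{proof}
In the first case, $\tau_*\le\tau$ forces $c\eps\sqrt k\le\tau$, while $\eps\sqrt k\le\tau$ is sufficient by Weyl's inequality. The second case is the upper bound in Theorem~\ref{budget}.
\end{proof}

\section{Conclusion}

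We determined how far independence can improve the spectral budget of a concatenated matrix whose block errors are bounded only in spectral norm.
\begin{itemize}
\item Below a tolerance of order $\eps\sqrt{\log(r/\delta)}$, independence improves the worst-case group size by at most a constant factor. Above it, the group size is unrestricted once the reference is recentered.
\item A single singular value can have standard deviation of order $\eps k^{1/4}$, and no larger. Gaussian tails that are uniform in $k$ hold with a prefactor polynomial in the index, and with no subpolynomial one.
\end{itemize}

Two limitations remain. First, the constants in our upper bound are large, so it identifies the order of the budget and is not yet a numerical rule. Second, as a function of $i$ alone, the largest possible $\Var\sigma_i(\tM)$ is only shown to lie between $c\eps^2\sqrt{\log i}$ and $C\eps^2\log(2i)$. Proposition~\ref{opt} closes this gap for the least singular value when $M=0$; we leave the general case open.

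\end{document}
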